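\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\lo}{\underline{L}}
\newcommand{\hi}{\overline{L}}
\newcommand{\PoR}{\mathrm{PoR}}
\newcommand{\SPoA}{\mathrm{SPoA}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The price of higher-order rationality in sequential scheduling games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In sequential scheduling on unrelated machines, perfectly rational players can produce far worse schedules than myopic ones. Chen and Xu called this the curse of rationality and studied it in two models of bounded rationality. We quantify the curse without fixing a model of behavior.

A player has rationality of order $1$ if he best responds to some belief, and of order $r+1$ if he also believes that his successors have order $r$. The \emph{price of rationality} $\PoR_r$ is the worst-case ratio between the makespan of the \emph{best} outcome consistent with order $r$ and the optimum. For $r\ge3$, $m\ge2$ machines and $n\ge 2rm\log m$ jobs, where a job may be ineligible for some machines, we prove
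\[
 \left\lfloor \frac{m}{2r^2\log m}\right\rfloor^{r-2}\le \PoR_r\le m^{r-1}.
\]
This determines the exponent to within one for every fixed $r$. The lower bound holds for all beliefs and tie-breaking rules consistent with order $r$. We also show that for fixed $r\ge2$ and $m\ge r+1$, the level-$r$ hierarchy built on the rule ``choose the fastest machine'' has sequential price of anarchy $\Theta(\min\{m,n\}\,n^{r-1})$. Thus players who run in polynomial time already suffer polynomial losses of arbitrarily high degree.
\end{abstract}

\section{Introduction}

Equilibrium analysis assumes that players are rational, that they believe the others to be rational, that they believe the others to believe this, and so on. When the equilibria of a game are inefficient, it is natural to ask how much of this assumption is needed to cause the loss. We answer this question for sequential scheduling games. A bounded number of these layers already forces a large loss, and the exponent of the loss grows linearly with the number of layers.

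\paragraph{The scheduling game.}
Jobs $1,\dots,n$ choose among $m$ machines, one after another. Job $j$ needs time $p_{i,j}$ on machine $i$. Every job knows all processing times and sees all earlier choices, and he wants to minimize the final load of his own machine. The social cost is the makespan, that is, the largest final load.

\paragraph{The curse of rationality.}
Paes Leme, Syrgkanis and Tardos~\cite{PST} defined the sequential price of anarchy (SPoA), which compares subgame-perfect equilibria (SPEs) with the optimum. They also showed that computing an SPE of this game is PSPACE-complete. Bil\`o et al.~\cite{BFMM} proved that the SPoA lies between $2^{\Omega(\sqrt n)}$ and $2^n$. In contrast, greedy players lose only a factor $m$~\cite{AAFPW}.

Chen and Xu~\cite{CX} suggested that the bad equilibria depend on computations that real players cannot perform, and asked how efficiency varies with the degree of rationality. They proved an upper bound of $O(2^k\min\{mk,n\})$ for players who look $k$ jobs ahead. They also proved a tight bound of $m$ for \emph{simple-minded} players, who expect every successor to take his fastest machine.

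These results concern two particular kinds of player. They leave open whether the curse disappears for all computationally bounded players, and whether a bounded amount of rationality can itself force a bad outcome.

\paragraph{Measuring rationality.}
We use two standard measures from game theory.
\begin{enumerate}
\item \emph{Rationality of order $r$.} A player of order $0$ may choose any machine that can process him. A player of order $r+1$ best responds to some belief under which all his successors have order $r$. Nothing else is assumed, so different players may hold unrelated beliefs. Many outcomes can be consistent with order $r$. The price of rationality $\PoR_r$ compares the best of them with the optimum. A lower bound on $\PoR_r$ therefore applies to every model whose players have order $r$.
\item \emph{Level-$r$ players.} A level-$0$ player takes his fastest machine, and a level-$(r+1)$ player best responds to level-$r$ successors. Level $1$ is the simple-minded player of~\cite{CX}. A level-$r$ player has order $r$, and for fixed $r$ he finds his move in polynomial time by nested simulation.
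\end{enumerate}

\paragraph{Our contributions.}
Table~\ref{tab:results} summarizes the results. As in~\cite{CX}, a processing time may be infinite, which for us means that the job cannot choose that machine. If all times must be positive and finite, our lower bounds on $\PoR_r$ hold one order later (Remark~\ref{rem:finite}).
\begin{enumerate}
\item In Section~\ref{sec:upper} we prove $\PoR_r\le\min\{m,n\}^{r-1}$ for all $r\ge1$. In particular, the unavoidable loss is bounded independently of the number of jobs.
\item Section~\ref{sec:lower} contains the main result. For $r\ge3$ there is a game with at most $m$ machines and $2rm\log m$ jobs in which \emph{every} outcome of order $r$ is worse than the optimum by a factor of at least $\lfloor m/(2r^2\log m)\rfloor^{r-2}$. By the upper bound, the same game has an outcome of order $r-2$ that loses at most $m^{r-3}$. So for fixed $r$, two further orders make even the best outcome worse by a factor of nearly $m$.
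\item In Section~\ref{sec:level} we prove that level-$r$ players have SPoA $\Theta(\min\{m,n\}\,n^{r-1})$ for fixed $r\ge2$ and $m\ge r+1$. Each level costs a factor $\Theta(n)$. On three machines, a single step beyond simple-mindedness raises the SPoA from $3$ to $\Theta(n)$.
\end{enumerate}

\begin{table}[tb]
\centering
\caption{Ratios for fixed $r$, $m\ge r+1$ and $n\ge2rm\log m$. Entries marked $*$ are proved here.}
\label{tab:results}
\begin{tabular}{c|c|c}
\hline
 & best outcome of order $r$ & level-$r$ players\\
\hline
$r=1$ & $1$ $^*$ & $m$ \cite{CX}\\
$r=2$ & $\Theta(m)$ $^*$ & $\Theta(mn)$ $^*$\\
$r\ge3$ & between $\Omega((m/\log m)^{r-2})$ and $m^{r-1}$ $^*$ & $\Theta(mn^{r-1})$ $^*$\\
\hline
\end{tabular}
\end{table}

\paragraph{Further related work.}
The closest earlier lower bounds are those for SPEs~\cite{PST,BFMM}, including the linear bound for two machines in~\cite{CGMMP}. The idea of driving a job off his fast machine by a threat from later jobs comes from this line of work. Those analyses use backward induction through the whole game, so they give no growing bound for a fixed order $r$. We have to force many jobs to move while each remains uncertain about what the others will do. Our upper bounds build on the recursion over initial loads in~\cite{PST} and on the anticipated-load potential in~\cite{CX}.

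Our elimination procedure is a form of conditional dominance~\cite{SW} and of backward dominance~\cite{Perea}, for games in which each player moves once. Level-$r$ reasoning goes back to~\cite{Nagel,StW}. See~\cite{HS} for sequential games and~\cite{BFK} for the relation between the two measures. Chen, Micali and Pass~\cite{CMP} prove a hierarchy in the opposite direction: in auctions, higher orders of rationality let a designer guarantee more revenue. Limited lookahead in other games is studied in~\cite{MTV,GS}. A lookahead player ignores his distant successors and need not have order $r$, so our lower bound does not conflict with~\cite{CX}.

\section{Preliminaries}

\paragraph{Games and histories.}
Processing times lie in $[0,\infty]$. Job $j$ chooses from the nonempty set $E_j=\{i:p_{i,j}<\infty\}$ of his \emph{eligible} machines. A \emph{history} $\tau=(\sigma_1,\dots,\sigma_{j-1})$ lists the choices made so far, and $(\tau,i)$ is its extension by the choice $i\in E_j$. We write $D_i(\tau)$ for the load of machine $i$ at $\tau$, $L_i$ for its final load, and $\OPT$ for the optimal makespan. We assume $\OPT>0$. Throughout, $\mu=\min\{m,n\}$ and logarithms have base $2$.

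\paragraph{Rationality of order $r$.}
For a history $\tau$ at which job $j$ moves, we define the set $A_r(\tau)$ of \emph{moves of order $r$}. Let $A_0(\tau)=E_j$. An \emph{$r$-play from} a history is a complete schedule extending it in which all further moves have order $r$. The history itself is arbitrary. Let $\lo_r(\tau,i)$ and $\hi_r(\tau,i)$ be the least and the greatest value of $L_i$ over the $r$-plays from $(\tau,i)$. Then
\[
 A_{r+1}(\tau)=\{i\in E_j:\ \lo_r(\tau,i)\le\hi_r(\tau,i')\text{ for all }i'\in E_j\}.
\]
Thus a move is discarded only when its best case is strictly worse than the worst case of another move.

\begin{lemma}\label{lem:basic}
For all $r\ge0$ and every history $\tau$ at which a job moves:
\begin{enumerate}
\item[(a)] $A_{r+1}(\tau)$ contains every minimizer of $\hi_r(\tau,\cdot)$, and $A_{r+1}(\tau)\subseteq A_r(\tau)$.
\item[(b)] $i\in A_{r+1}(\tau)$ if and only if $i$ minimizes the mover's expected cost under some distribution over strategy profiles of his successors that use only moves of order $r$.
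\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first assertion follows from $\lo_r\le\hi_r$, and shows inductively that all the sets are nonempty. Clearly $A_1\subseteq A_0$. If $A_r\subseteq A_{r-1}$ at all histories, then $\lo_r\ge\lo_{r-1}$ and $\hi_r\le\hi_{r-1}$, so $A_{r+1}\subseteq A_r$.

(b) Under such a distribution, the expected cost of each move lies between its values $\lo_r$ and $\hi_r$. Hence a best response belongs to $A_{r+1}(\tau)$. Conversely, different moves lead to disjoint subgames. So a single profile attains $\lo_r(\tau,i)$ after $i$ and $\hi_r(\tau,i')$ after every $i'\ne i$. If $i\in A_{r+1}(\tau)$, then $i$ is a best response to this profile.
\qed
\end{proof}

By (b), the moves of an SPE have every order. Also, $r$ iterations of best response, started from any rule for choosing eligible machines, give moves of order $r$. The starting rule may be greedy, random, $k$-lookahead, or an optimal schedule.

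\paragraph{Inefficiency.}
The \emph{price of rationality of order $r$} is
\[
 \PoR_r(m,n)=\sup\frac{\text{least makespan of an $r$-play from the empty history}}{\OPT},
\]
where the supremum is over games with at most $m$ machines and at most $n$ jobs. By Lemma~\ref{lem:basic}(a) it is nondecreasing in $r$.

\paragraph{Level-$r$ players.}
At level $0$, each job chooses a fixed machine on which his time is minimum. At level $r+1$, he chooses a machine that minimizes his cost if all his successors act at level $r$. Each level breaks ties by an arbitrary fixed rule. In the \emph{level-$r$ play} from a history, all remaining jobs act at level $r$. We write $\SPoA_r(m,n)$ for the worst ratio between the makespan of the level-$r$ play and $\OPT$, over the same games as above and all tie-breaking rules.

\paragraph{Additional notation.}
Given a \emph{reference schedule} $o=(o_1,\dots,o_n)$, let $F_i(\tau)$ be the final load of machine $i$ if all jobs remaining at $\tau$ follow $o$. Let $\Phi(\tau)=\max_iF_i(\tau)$. A move of job $j$ to $o_j$ changes no $F_i$. A move to $i\ne o_j$, called a \emph{detour}, can increase only $F_i$. At the end of the game, $\Phi$ is the makespan.

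\section{Players with rationality of order $r$: the upper bound}\label{sec:upper}

Scale the game so that $\OPT=1$, and let the reference schedule be optimal. Then $F_i(\tau)\le D_i(\tau)+1$. The main point is that a job who is forced to take a detour can choose a machine whose \emph{final} load is bounded. We therefore pay only for the first detour to each machine.

\begin{lemma}\label{lem:upper}
For every $r\ge1$ and every history $\tau$, some $r$-play from $\tau$ has makespan at most $\Phi(\tau)+\mu^{r-1}-1$.
\end{lemma}
\begin{proof}
Construct a play as follows. At a history $\tau'$, job $j$ chooses $o_j$ if $o_j\in A_r(\tau')$. Otherwise he takes a detour to a minimizer $i$ of $\hi_{r-1}(\tau',\cdot)$. This is an $r$-play by Lemma~\ref{lem:basic}(a), and each of its detours satisfies
\begin{equation}\label{eq:detour}
 \hi_{r-1}(\tau',i)<\lo_{r-1}(\tau',o_j).
\end{equation}

We use induction on $r$. Let $r=1$. Following $o$ is always a $0$-play, so at a detour
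\[
 F_i(\tau',i)\le\hi_0(\tau',i)<\lo_0(\tau',o_j)\le\Phi(\tau').
\]
Hence $\Phi$ never increases, as required.

Let $r\ge2$ and $B=\mu^{r-2}$, and let $L_i$ denote the final loads of our play. The induction hypothesis at $(\tau',o_j)$ gives $\lo_{r-1}(\tau',o_j)\le\Phi(\tau')+B-1$. Our play is also an $(r-1)$-play. So by~\eqref{eq:detour}, a detour to $i$ at $\tau'$ implies
\begin{equation}\label{eq:frozen}
 L_i+1\le\Phi(\tau')+B.
\end{equation}

Let $i_1,\dots,i_t$ be the distinct machines that receive a detour after $\tau$, in the order of their first such detours. Then $t\le\mu$. Let $\tau_s$ be the history at which the first detour to $i_s$ is taken. Between $\tau$ and $\tau_s$, the value $F_i$ can increase only for $i\in\{i_1,\dots,i_{s-1}\}$, and it is always at most $L_i+1$. Thus
\[
 \Phi(\tau_s)\le\max\{\Phi(\tau),\,L_{i_1}+1,\dots,L_{i_{s-1}}+1\}.
\]
Together with~\eqref{eq:frozen}, induction on $s$ gives $L_{i_s}+1\le\Phi(\tau)+sB\le\Phi(\tau)+\mu^{r-1}$. Every other machine $i$ ends with load at most $F_i(\tau)\le\Phi(\tau)$.
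\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For all $r\ge1$, $\PoR_r(m,n)\le\min\{m,n\}^{r-1}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:upper} to the empty history, where $\Phi=1$.
\qed
\end{proof}

\section{Players with rationality of order $r$: the lower bound}\label{sec:lower}

\paragraph{Heights.}
In our constructions, every processing time that is not specified is infinite. To exclude ties, we number the machines $1,2,\dots$ and fix $\varepsilon\in(0,1)$. The game begins with one \emph{pinned} job for each machine $v$. He is eligible only for $v$, with time $\eta_v=\varepsilon/v$. All other finite times in this section are integers.

After the pinned jobs have moved, the load of $v$ is $\eta_v$ plus an integer, which we call the \emph{height} of $v$. Loads of two different machines are therefore compared by height, and \emph{at equal heights the machine numbered later is strictly cheaper}.

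We begin with order $2$, which shows the basic step.

\begin{theorem}\label{thm:two}
For $m\ge3$ and $n\ge2m$, $\PoR_2(m,n)\ge\lfloor(m-1)/2\rfloor$.
\end{theorem}
\begin{proof}
Let $g=\lfloor(m-1)/2\rfloor$ and number the machines in the order $c_0,b_1,c_1,\dots,b_g,c_g$. After the pinned jobs come $a_1,f_1,\dots,a_g,f_g$. Job $a_t$ has time $0$ on $c_{t-1}$ and $t-1$ on $b_t$. Job $f_t$ has time $1$ on $b_t$ and $t$ on $c_t$. There are $4g+1\le n$ jobs, and $\OPT\le1+\varepsilon$.

Suppose that $c_{t-1}$ has height $t-1$ when $a_t$ moves. If $a_t$ chooses $b_t$, then $f_t$ faces final height $t$ on either of his machines, so his only move of order $1$ is $c_t$. Hence $a_t$ faces final height $t-1$ on either of his machines, and his only move of order $2$ is $b_t$. By induction, $c_g$ ends at height $g$ in every $2$-play. Let $\varepsilon\to0$.
\qed
\end{proof}

In this chain the heights are built into the processing times. We will use binary expansions to obtain a chain that works from any starting height in a large range. Placed late in the game, one such chain can threaten many earlier jobs, each at a different height. Those jobs cost nothing in the optimum, but under the threat they drive a second chain with a larger step. Each repetition of this idea uses one more order of rationality.

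\paragraph{Copiers.}
A \emph{copier} of unit $S$ and length $\ell$, from a \emph{source} $u$ to a later-numbered \emph{target} $v$, is a sequence of $\ell$ jobs. All have time $0$ on $u$. Their times on $v$ are $2^{\ell-1}S,\dots,2S,S$, in this order. We use the following fact about binary expansions.

\medskip\noindent
\textbf{Filling.} Suppose that $T$ minus the height of $v$ lies in $\{0,S,\dots,(2^\ell-1)S\}$. Offer $v$ the sizes $2^{\ell-1}S,\dots,S$ in this order, and add each one exactly if it keeps the height at most $T$. Then $v$ reaches height $T$.

\paragraph{Adders.}
An \emph{adder} of unit $S$ has an \emph{input} machine $x$, \emph{side} machines $b_{\ell-1},\dots,b_0$, and an \emph{output} machine $c$, numbered in this order. It may also have a \emph{shelter} $y$, which is a further machine. Its jobs are, for $s=\ell-1,\dots,0$ in turn:
\begin{enumerate}
\item a copier of unit $S$ and length $\ell$ from $x$ to $b_s$;
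\item a \emph{jumper} $f_s$, with time $S$ on $b_s$, time $2^sS$ on $c$, and time $0$ on $y$ if there is a shelter.
\end{enumerate}

\paragraph{The game.}
Fix integers $r\ge3$ and $g\ge2$, and put
\[
 d=r-3,\qquad G_e=(g+1)(1+g+\dots+g^e),\qquad
 \ell=\lceil\log(3g^{r-2})\rceil,\qquad\varepsilon=1/g.
\]
Note that $G_d<3g^{r-2}\le2^\ell$. After the pinned jobs, the stages $d,d-1,\dots,0$ are played in this order. Stage $e$ has \emph{main} machines $c^e_0,\dots,c^e_{g+1}$. Its jobs are the following.
\begin{enumerate}
\item For $t=1,\dots,g+1$, an adder of unit $g^e$ with input $c^e_{t-1}$, output $c^e_t$ and its own side machines. If $e\ge1$, all these adders have the shelter $c^{e-1}_{g+1}$. If $e=0$, they have no shelter.
\item If $e\ge1$, a \emph{collector}. It consists of $g+2$ copiers of unit $g^e$ and length $\ell$, one from each of $c^e_0,\dots,c^e_{g+1}$, all with target $c^{e-1}_0$.
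\end{enumerate}
Machines are numbered stage by stage in the order of play. Within a stage they are numbered along the chain, with the side machines of each adder between its input and its output.

Apart from the pinned jobs, the following facts hold in every schedule.
\begin{itemize}
\item Once a copier has started, its source receives no more positive load.
\item A side machine receives load only from its copier and then from its jumper. The output of an adder receives positive load only from the jumpers of that adder. All these machines have height $0$ when the adder starts.
\item Machine $c^{e-1}_0$ receives positive load only from the collector of stage $e$, and $c^d_0$ receives none.
\item The heights of the main and side machines of stage $e$ are multiples of $g^e$.
\end{itemize}

\begin{lemma}\label{lem:over}
At every history the following hold.
\begin{enumerate}
\item[(a)] If a copier job makes a move of order $1$ to his target, the new height of the target is at most the height of the source.
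\item[(b)] If a jumper $f_s$ of an adder of unit $S$ makes a move of order $1$ to $c$, the new height of $c$ is at most the height of $b_s$ plus $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whatever his successors do, a copier job who chooses the source pays exactly its current load. Likewise, a jumper who chooses $b_s$ pays exactly its current load plus $S$. A move that violates (a) or (b) has a strictly greater cost in every play.
\qed
\end{proof}

\begin{lemma}\label{lem:collect}
Suppose that the collector of stage $e$ starts at a history where the greatest height among $c^e_0,\dots,c^e_{g+1}$ is $T<2^\ell$. Then $c^{e-1}_0$ ends at height $T$ in every $2$-play from that history.
\end{lemma}
\begin{proof}
Let $v=c^{e-1}_0$, which starts at height $0$. By Lemma~\ref{lem:over}(a), whenever $v$ has height at most $T$, further moves of order $1$ keep it at most $T$.

Consider the copier from a source $u$ of height $T$. If a job of this copier would keep $v$ at height at most $T$, then at his history $\tau$
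\[
 \hi_1(\tau,v)\le T+\eta_v<T+\eta_u=\lo_1(\tau,u),
\]
so his only move of order $2$ is $v$. Otherwise he chooses $u$, by Lemma~\ref{lem:over}(a). By filling, $v$ reaches height $T$, and it stays there.
\qed
\end{proof}

Now consider an adder of unit $S$ that starts with its input at height $h$. Call a history at or after its start \emph{regular} if
\begin{itemize}
\item the output $c$ has height at most $h+S$, and
\item every side machine whose jumper has not yet moved has height at most $h$.
\end{itemize}
The starting history is regular. Moves of order $1$ preserve regularity by Lemma~\ref{lem:over}, and so does the move of a jumper to the shelter. In particular,
\begin{equation}\label{eq:cap}
 \text{in every $1$-play from a regular history, $c$ ends at height at most $h+S$.}
\end{equation}

\begin{lemma}\label{lem:add}
Let $\rho\ge3$. Suppose that an adder of unit $S$ starts at a history $\tau_0$ with its input at height $h$, where $h+S<2^\ell$. If it has a shelter $y$, suppose also that
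\begin{equation}\label{eq:threat}
 \lo_{\rho-1}(\tau,y)\ge h+S+1
\end{equation}
at every regular history $\tau$ extending $\tau_0$ at which one of its jumpers moves. Then the output ends at height $h+S$ in every $\rho$-play from $\tau_0$.
\end{lemma}
\begin{proof}
Fix such a play. All its histories from $\tau_0$ on are regular. Say that $f_s$ \emph{fits} if the height of $c$ plus $2^sS$ is at most $h+S$. This is already determined when the copier to $b_s$ starts. A jumper who does not fit does not choose $c$, by regularity. We show in three steps that a jumper who fits does choose $c$. The lemma then follows by filling.

\emph{Step 1. At any regular history $\tau$ where $f_s$ moves, $f_s$ fits and $b_s$ has height $h$, the move $b_s$ does not have order $2$.}
The history $(\tau,c)$ is regular, so~\eqref{eq:cap} gives
\begin{equation}\label{eq:jump}
 \hi_1(\tau,c)\le h+S+\eta_c<h+S+\eta_{b_s}=\lo_1(\tau,b_s).
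\end{equation}

\emph{Step 2. If $f_s$ fits, the copier brings $b_s$ to height $h$.}
Consider a job of this copier who would keep $b_s$ at height at most $h$, and let $\tau$ be his history. Then $(\tau,b_s)$ is regular. In any $2$-play from $(\tau,b_s)$, the height of $b_s$ when $f_s$ moves is either $h$ or at most $h-S$, because this height and $h$ are multiples of $S$. In the first case $f_s$ avoids $b_s$, by Step~1. In the second case he adds at most $S$. Either way, $b_s$ ends at height at most $h$. Therefore
\[
 \hi_2(\tau,b_s)\le h+\eta_{b_s}<h+\eta_x=\lo_2(\tau,x),
\]
and the only move of order $3$ is $b_s$. A copier job who would raise $b_s$ above $h$ chooses $x$, by Lemma~\ref{lem:over}(a). By filling, $b_s$ reaches height $h$.

\emph{Step 3. If $f_s$ fits, he chooses $c$.}
By Steps 1 and 2, he does not choose $b_s$. If there is a shelter, then \eqref{eq:jump} and~\eqref{eq:threat} give, at his history $\tau$,
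\[
 \hi_{\rho-1}(\tau,c)\le\hi_1(\tau,c)<h+S+1\le\lo_{\rho-1}(\tau,y).
\]
So he does not choose $y$ either.
\qed
\end{proof}

Only Step 3 uses an order above $3$. It needs a lower bound on the final load of the shelter, and the collector provides one even if the later adders of the stage fail to add. This is why a whole stage costs just one order.

\begin{lemma}\label{lem:stage}
Suppose that stage $e$ starts at a history where $c^e_0$ has height $h_0$, with $h_0+G_e<2^\ell$. Then in every $(e+3)$-play from that history, $c^e_t$ ends at height $h_0+tg^e$ for $t=0,\dots,g+1$.
\end{lemma}
\begin{proof}
We use induction on $e$ and, within a stage, on $t$. The case $t=0$ is clear. Let $t\ge1$ and $S=g^e$. Adder $t$ starts with its input at height $h=h_0+(t-1)S$, and $h+S\le h_0+G_e<2^\ell$. We apply Lemma~\ref{lem:add} with $\rho=e+3$. If $e=0$, there is nothing more to check.

If $e\ge1$, we must verify~\eqref{eq:threat} for $y=c^{e-1}_{g+1}$. Let $\tau$ be a regular history that extends the start of adder $t$ and at which one of its jumpers moves. Take any $(e+2)$-play from the regular history $(\tau,y)$. Applying~\eqref{eq:cap} to adders $t,\dots,g+1$ in turn shows that $c^e_{t'}$ ends at height at most $h_0+t'S$ for all $t'\ge t$. For $t'<t$ it has exactly this height. So the greatest height $T$ among the main machines of stage $e$ satisfies
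\[
 h\le T\le h_0+(g+1)S,\qquad\text{and hence}\qquad T+G_{e-1}\le h_0+G_e<2^\ell.
\]
By Lemma~\ref{lem:collect}, stage $e-1$ starts with $c^{e-1}_0$ at height $T$. The play has order $e+2=(e-1)+3$, so the induction hypothesis for stage $e-1$ applies. It shows that $y$ ends at height
\[
 T+(g+1)g^{e-1}\ge h+S+1.
\]
This proves~\eqref{eq:threat}.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For $r\ge3$, $m\ge2$ and $n\ge2rm\log m$,
\[
 \PoR_r(m,n)\ge\left\lfloor\frac{m}{2r^2\log m}\right\rfloor^{r-2}.
\]
\end{theorem}
\begin{proof}
Let $g=\lfloor m/(2r^2\log m)\rfloor$. The bound is trivial for $g\le1$, so let $g\ge2$ and take the game above. Apply Lemma~\ref{lem:stage} with $e=r-3$ and $h_0=0$. Every $r$-play has makespan at least $(g+1)g^{r-3}$.

Now place every copier job on his source, every jumper of a stage $e\ge1$ on his shelter, and every jumper of stage $0$ on his own side machine. This shows that $\OPT\le1+1/g$. The ratio is therefore at least $g^{r-2}$.

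It remains to check the size of the game. Since $g\ge2$, we have $\ell\le(r+1)\log g$ and $\ell+2\le(r+3)\log g$. A stage has $g+2+(g+1)\ell\le(g+1)(\ell+2)$ machines. So the number of machines is at most
\[
 \tfrac32(r-2)(r+3)\,g\log g\le2r^2g\log g\le m.
\]
Each side machine accounts for a pinned job, a copier and a jumper. Each main machine accounts for a pinned job and at most one copier of a collector, of which it is the source. So there are at most $(\ell+2)m\le2rm\log m$ jobs.
\qed
\end{proof}

\begin{corollary}
For every fixed $r\ge3$, as $\mu=\min\{m,n\}$ tends to infinity,
\[
 \Omega\big((\mu/\log^2\mu)^{r-2}\big)\le\PoR_r(m,n)\le\mu^{r-1}.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper}, and Theorem~\ref{thm:main} with $\lfloor\mu/(2r\log\mu)\rfloor$ machines.
\qed
\end{proof}

\begin{remark}\label{rem:finite}
If all processing times must be positive and finite, the lower bounds stated for order $r$ in Theorems~\ref{thm:two} and~\ref{thm:main} hold for order $r+1$.

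First, loads of different machines never coincide in our games, even across different plays. So replacing the zero times by a sufficiently small positive number changes no set $A_r(\tau)$, and changes the ratio arbitrarily little.

Next, let $P$ be the sum of all finite times, and replace the infinite times of job $j$ by $M_j=2^{n-j}(P+1)$. This leaves $\OPT$ unchanged. Mark the quantities of the new game by primes. Since $M_j>P+\sum_{j'>j}M_{j'}$, we have $A'_1\subseteq A_0$ at every history of the old game. If $A'_{s+1}\subseteq A_s$ at all these histories, then $\lo_s\le\lo'_{s+1}$ and $\hi'_{s+1}\le\hi_s$ for all originally eligible moves, so $A'_{s+2}\subseteq A_{s+1}$. Thus every $(r+1)$-play of the new game is an $r$-play of the old one.
\end{remark}

\section{Level-$r$ players}\label{sec:level}

Theorem~\ref{thm:main} applies to level-$r$ players, whatever their level-$0$ rule. For the fastest-machine rule we can determine the order of growth exactly, and it depends on $n$ even when $m$ is fixed.

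Let the reference schedule $o$ consist of the level-$0$ choices, and let $W=\sum_j\min_ip_{i,j}$. Then $F_i(\tau)\le D_i(\tau)+W$ and $W\le\mu\cdot\OPT$. Put $N_r(t)=\sum_{i=0}^{r-1}\binom ti$.

\begin{lemma}\label{lem:levelup}
Let $r\ge1$. The level-$r$ play from a history $\tau$ with $t$ remaining jobs has makespan at most $\Phi(\tau)+(N_r(t)-1)W$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being clear. Suppose that the next job $j$ chooses machine $i$.

If $r=1$, then $F_i(\tau,i)\le F_{o_j}(\tau,o_j)\le\Phi(\tau)$. So $\Phi$ does not increase, and $N_1\equiv1$. This is the argument of~\cite{CX}.

Let $r\ge2$. By induction, the cost that job $j$ predicts for $o_j$ is at most $\Phi(\tau)+(N_{r-1}(t-1)-1)W$. The cost that he predicts for $i$ is no greater, and it is at least $D_i(\tau,i)$. Only $F_i$ can increase, so
\[
 \Phi(\tau,i)\le\Phi(\tau)+N_{r-1}(t-1)W.
\]
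Apply the induction hypothesis at $(\tau,i)$ and use $N_r(t)=N_r(t-1)+N_{r-1}(t-1)$.
\qed
\end{proof}

\paragraph{A matching game.}
Fix integers $r\ge2$, $q\ge1$ and $g\ge3$, and let $w_e=qg^{e-2}$ for $2\le e\le r$. Machines $x_{r-1},\dots,x_0$ are numbered in this order and have pinned jobs as in Section~\ref{sec:lower}, with $\varepsilon=1/2$. Further machines $z_1,\dots,z_q$ have no pinned jobs. The remaining jobs are of three kinds.
\begin{itemize}
\item For $2\le e\le r$, the group $P_e$ has $g+1$ jobs, each with time $0$ on $x_{e-2}$ and $w_e$ on $x_{e-1}$. Such a job \emph{pushes} if he chooses $x_{e-1}$.
\item For $1\le e\le r-1$, the group $C_e$ is a copier of unit $1$ from $x_e$ to $x_{e-1}$. Its length $\ell_e$ is the least integer with $2^{\ell_e}>U_e$, where $U_e$ is the total time on $x_e$ of all unpinned jobs eligible for it. This defines the lengths in decreasing order of $e$.
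\item There are $q$ \emph{final} jobs. The $u$th has time $2$ on $x_1$ and $2+\eta_{x_0}$ on $z_u$.
\end{itemize}
After the pinned jobs, the order of play is
\[
 P_r,\ C_{r-1},\ P_{r-1},\ C_{r-2},\ \dots,\ P_2,\ C_1,\ \text{final jobs}.
\]
At level $0$, the jobs of $P_e$ and $C_e$ choose the machine on which they have time $0$, and the final jobs choose $x_1$. At every higher level the final jobs avoid $x_1$, since $\eta_{x_0}<\eta_{x_1}$.

\begin{lemma}\label{lem:levellow}
The following statements hold regardless of the earlier moves.
\begin{enumerate}
\item[(a)] For $2\le e\le r-1$, a job of $C_e$, at any level, chooses $x_{e-1}$ only if its new height is at most that of $x_e$.
\item[(b)] For $2\le e\le r$, a job of $P_e$ at a level $\lambda<e$ does not push.
\item[(c)] For $1\le e\le r-1$, if $C_e$ starts with $x_e$ at height $h$, then in the level-$e$ play from there $x_{e-1}$ ends at height at least $h+w_{e+1}+1$.
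\item[(d)] For $2\le e\le r$, a job of $P_e$ at level $e$ pushes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At level $0$ the job chooses $x_e$. At a higher level he predicts that $x_e$ costs its current load, because no later job has positive time on it.

(b) We use induction on $\lambda$, for all $e$ at once. The case $\lambda=0$ is clear. Let $h$ be the current height of $x_{e-1}$, so that pushing leads to height at least $h+w_e$. Machine $x_{e-2}$ currently has height $0$. We bound its predicted height if the job chooses it.

If $\lambda=1$, this height is $2q$ for $e=3$ and $0$ otherwise. It is less than $w_e$, since $g\ge3$.

If $\lambda\ge2$, then $e\ge3$, and the successors are predicted to act at level $\lambda-1$, where $1\le\lambda-1<e-1$. By induction, no later job of $P_e$ or $P_{e-1}$ pushes. The final jobs avoid $x_1$. By (a), the copier $C_{e-1}$ leaves $x_{e-2}$ at height at most $h$. In both cases pushing is strictly worse.

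We prove (c) and (d) together, by induction on $e$.

\emph{Statement (c) for $e=1$.} A level-$1$ job of $C_1$ predicts height $h+2q$ on $x_1$, and no load from his successors on $x_0$. So he chooses $x_0$ exactly if its new height is at most $h+2q$. Since $h+2q\le U_1<2^{\ell_1}$, filling brings $x_0$ to height $h+2q\ge h+w_2+1$.

\emph{Statement (c) for $e-1$ implies (d) for $e$.} Let $h$ be the current height of $x_{e-1}$. The job predicts play at level $e-1\ge1$. In that play the final jobs avoid $x_1$, and by (b) no later job of $P_e$ pushes. So if he pushes, he predicts height exactly $h+w_e$. If he does not, then (c) shows that he predicts height at least $h+w_e+1$ on $x_{e-2}$. Hence he pushes.

\emph{Statement (d) for $e$ implies (c) for $e$, when $2\le e\le r-1$.} Machine $x_{e-1}$ has height $0$ when $C_e$ starts. Consider a level-$e$ job of $C_e$ who would keep it at height at most $h$. If he chooses it, he predicts that it ends at height at most $h$. This follows from (a), (b) and the behavior of the final jobs at level $e-1$. So he chooses $x_{e-1}$. By (a) and filling, $C_e$ brings $x_{e-1}$ to height $h$. By (d), the group $P_e$ then adds $(g+1)w_e\ge w_{e+1}+1$.
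\qed
\end{proof}

\begin{theorem}\label{thm:level}
For all $r\ge1$,
\[
 \SPoA_r(m,n)\le\min\{m,n\}\sum_{i=0}^{r-1}\binom ni .
\]
For every fixed $r\ge2$ and all $m\ge r+1$, we have $\SPoA_r(m,n)=\Theta(\min\{m,n\}\,n^{r-1})$, with constants that depend only on $r$.
\end{theorem}
\begin{proof}
At the empty history $\Phi\le W$. So Lemma~\ref{lem:levelup} bounds the makespan by $N_r(n)W\le\mu N_r(n)\OPT$.

For the lower bound we may assume that $n$ is large in terms of $r$. Take the game above with $q=\min\{m-r,\lfloor n/2\rfloor\}$ and $g=\lfloor n/(3r)\rfloor$. It has $r+q\le m$ machines, and $q\ge\mu/(r+1)$. We have
\[
 U_{r-1}\le(g+1)w_r+2q,\qquad U_{e-1}\le2U_e+(g+1)w_e+2q\quad(2\le e\le r-1).
\]
Hence each copier has length $O(\log n)$, and the number of jobs is
\[
 r+q+(r-1)(g+1)+O(\log n)\le\tfrac56n+O(\log n)\le n.
\]
Placing the final jobs on $z_1,\dots,z_q$ and every other unpinned job where he has time $0$ shows that $\OPT<3$. In the level-$r$ play, all jobs of $P_r$ push, by Lemma~\ref{lem:levellow}(d). The makespan is therefore at least $(g+1)w_r\ge qg^{r-1}=\Omega(\mu n^{r-1})$.
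\qed
\end{proof}

\section{Conclusion}

The curse of rationality needs neither equilibrium play nor intractable computation. For every fixed $r\ge3$, rationality of order $r$ can force a loss of $m^{r-2}$ up to logarithmic factors, whatever else the players believe, and it never forces more than $m^{r-1}$. The good guarantee for simple-minded players is lost as soon as players best respond to them.

Three questions remain open. The first is the exact exponent of $\PoR_r$, which we have only placed between $r-2$ and $r-1$. The second is the behavior with few machines: Theorem~\ref{thm:main} is nontrivial only when $m\ge4r^2\log m$, and the lower bound of Theorem~\ref{thm:level} needs $m\ge r+1$. Finally, our players are certain that their successors have the next lower order, and we do not know how much of the loss survives if they believe this only with high probability.

\end{document}
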